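# Collaborative Learning with Accuracy-Independent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized collaborative PAC learning, $k$ players who share a target concept reach error $\epsilon$ from far fewer samples than they would need separately. The best general algorithms communicate a number of samples proportional to $\log(1/\epsilon)$. We show that the dependence on $\epsilon$ can be removed entirely, although this is impossible when the players must agree on one classifier. For halfspaces of VC-dimension $d$, our algorithm draws $\tilde O((d+k)/\epsilon)$ samples and communicates $\tilde O(d)$ of them. The hidden factors do not involve $\epsilon$, and both bounds are optimal up to those factors. We then remove the dependence on $\epsilon$ for every class of finite VC-dimension, at a cost polynomial in the VC-dimension and the dual VC-dimension.

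## Introduction

In the collaborative PAC model of Blum et al. (2017), $k$ players sample from different distributions labeled by one target concept. In *personalized* learning, each player needs a classifier with error at most $\epsilon$ on its own distribution. In *centralized* learning, one classifier must serve all the players. For a class of VC-dimension $d$, collaboration lowers the total number of samples from about $kd/\epsilon$ to about $(d+k)/\epsilon$.

This saving requires communication. Blum, Heinecke, and Reyzin (2021) singled out $\epsilon$ as the main source of that cost. They used distributed boosting to lower the dependence from $1/\epsilon$ to $\log(1/\epsilon)$, with the same bound in both settings. We ask whether personalized learning needs any dependence on $\epsilon$.

There is a reason to think it does not. A player holding a $1/k$ share of the $d/\epsilon$ samples already reaches error about $k\epsilon$ alone, so collaboration only has to gain a factor of $k$. Distributed boosting makes no use of this head start, because it builds a common classifier from scratch. It is also not enough to train a common hypothesis on the players' mistakes. That hypothesis may be bad everywhere else, and a player cannot tell at prediction time whether it is about to make a mistake.

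Our players keep their local classifiers and jointly learn a *patch*, a classifier that may abstain. The patch is almost never wrong, but it only has to make a prediction on a constant fraction of the players' current mistakes. Each patch halves the total error, so $O(\log k)$ patches suffice. Our main task is to learn a patch with communication that does not depend on how rarely it may be wrong.

We first do so for halfspaces and other linearly parametrized classes, with nearly optimal bounds. We then do so for all VC classes. The algorithms are improper, and we make no claim about running time. Lower bounds, including the one for centralized learning, are proved in the Appendix.

## Previous work

The sample complexity of collaborative learning was studied by Blum et al. (2017), Chen, Zhang, and Zhou (2018), and Nguyen and Zakynthinou (2018). The best communication bound we know of for sample-efficient personalized learning, even for halfspaces, rests on the distributed boosting of Balcan et al. (2012).

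**Theorem 1 (Blum, Heinecke, and Reyzin 2021).** *Suppose $k\ln k=O(d)$. Up to logarithmic factors, Personalized Learning using Boosting draws $\log(k)\,d/\epsilon$ samples and communicates $\log(k)\,d\log(1/\epsilon)$ samples and $k\log(d)\log(1/\epsilon)$ bits.*

Balcan et al. avoid the dependence on $\epsilon$ for special classes, such as those with a finite mistake bound. Halfspaces are not among them. Kane et al. (2019) prove that deterministic two-party protocols need communication $\tilde\Omega(d+\log(1/\epsilon))$ to find a common classifier for halfspaces. Sample compression (Moran and Yehudayoff 2016; Cai et al. 2026) lets one player describe its own classifier at a cost independent of $\epsilon$, but it does not combine the data of several players.

We borrow several ideas. Classifiers that abstain rather than err go back to Rivest and Sloan (1988). In their two-player protocol for parities, Balcan et al. let a private classifier of this kind override a communicated one. We reverse those roles.

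For halfspaces we use vertical decomposition, whose cells in $\mathbb R^p$ are defined by only $2p$ hyperplanes (Ezra et al. 2017). Related covers are used for distributed learning by Braverman et al. (2021) and for abstention by Montasser (2026).

Our rule for general classes adapts the shattering potentials that Goel et al. (2023) and Blanchard et al. (2026) use for prediction with abstention under a known distribution. Yu and Blanchard (2026) estimate such potentials from samples, and they need an additional assumption on the class when the opponent reacts to those samples. Our counterexamples also depend on the samples. Lemma 12 handles this without an additional assumption, by arranging for the counterexamples to be identically distributed. Its use of the dual VC-dimension follows Moran and Yehudayoff.

## Background

Let $H\subseteq\{0,1\}^X$ have VC-dimension $d\ge1$, and let $h^*\in H$ be the target. There are $k\ge2$ players. Player $i$ can draw samples $(x,h^*(x))$ with $x\sim D_i$, and we write $\mathrm{err}_i(f)=D_i(f\ne h^*)$. With probability $1-\delta$, every player must end with a classifier $f_i$ satisfying $\mathrm{err}_i(f_i)\le\epsilon$. We also consider the weaker *average* guarantee $\frac1k\sum_i\mathrm{err}_i(f_i)\le\epsilon$.

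We use the broadcast model of Blum, Heinecke, and Reyzin. A message is a bit or a sample drawn by its sender. Everyone sees it, and the transcript determines who speaks next. Samples and bits communicated are counted separately, in the worst case. The sample complexity is the expected total number of samples drawn.

From here on, **$\tilde O$ never hides a function of $\epsilon$**. It hides only factors polylogarithmic in the other parameters. This matters because, for small $\epsilon$, a factor of $\log(1/\epsilon)$ exceeds the entire benefit of collaborating.

The dual class of $H$ consists of the maps $h\mapsto h(x)$ for $x\in X$. Let $d^*$ be the larger of $1$ and its VC-dimension. It satisfies $d^*<2^{d+1}$ (Assouad 1983). We make the usual measurability assumptions and use three standard results.

**Theorem 2.**

(a) *(Hanneke 2016) Some learner reaches error $\gamma$ with probability $1-\rho$ from $O((d+\ln(1/\rho))/\gamma)$ samples.*

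(b) *(Blumer et al. 1989) Given $O(d+\ln(1/\rho))$ i.i.d. samples labeled by $h^*$, with probability $1-\rho$ every consistent $h\in H$ has error at most $1/8$.*

(c) *(See Devroye and Lugosi 2001.) There is an absolute constant $c_0$ such that, for i.i.d. random hypotheses $h_1,\dots,h_q\in H$,*
$$\mathbb E\sup_{x\in X}\Big|\frac1q\sum_{j=1}^q h_j(x)-\mathbb E\,h_1(x)\Big|\le c_0\sqrt{d^*/q}.$$

## Accuracy-independent personalized learning

Table 1 compares our algorithm, Personalized Learning using Patches, with earlier approaches. In the baseline, each player learns alone.

**Table 1: Costs of personalized learning.** Factors of $\log(1/\epsilon)$ multiplying $1/\epsilon$ are omitted from the earlier bounds.

| | Sample complexity | Samples communicated |
|---|---|---|
| Baseline | $\tilde O(kd/\epsilon)$ | $0$ |
| Personalized Learning | $\tilde O((d+k)/\epsilon)$ | $\tilde O(d/\epsilon)$ |
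| Using Boosting | $\tilde O((d+k)/\epsilon)$ | $\tilde O(d\log(1/\epsilon))$ |
| Using Patches, halfspaces | $\tilde O((d+k)/\epsilon)$ | $\tilde O(d)$ |
| Using Patches, any class | $\tilde O((d^3d^*+k)/\epsilon)$ | $\tilde O(d^3d^*)$ |

### Personalized learning using patches

A *patch* is a function $g:X\to\{0,1,\bot\}$. It *abstains* at $x$ if $g(x)=\bot$, and it is *wrong* at $x$ if $g(x)=1-h^*(x)$.

A *checker* takes a patch $g$ and either accepts it or returns a counterexample $(x,h^*(x))$ at which $g$ is wrong. The distribution of its reply depends only on $g$, and its calls use independent randomness. A checker may accept a patch that is wrong somewhere.

An *$(m,T,\rho)$ patch learner* for $H$ takes at most $m$ labeled draws from an unknown distribution $Q$ and calls a checker at most $T$ times. For every target, every $Q$, and every checker, it must with probability $1-\rho$ return an accepted patch $g$ with
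$$Q(g=\bot)\le 1/12 .$$

This definition has no accuracy parameter. Accuracy is the job of the checker, which the players implement by searching their own data and reporting at most one point.

---

**Algorithm 1: Personalized Learning using Patches**

Let $L=\lceil\log_2k\rceil$, $\rho=\delta/(6L+1)$, and $\Lambda_j=2^{L-j}k\epsilon$. Fix an $(m,T,\rho)$ patch learner.

1. Each player $i$ learns $f_i$ alone, to error $k\epsilon$ with failure probability $\rho/k$, using Theorem 2(a). If $k\epsilon\ge1$, it takes any $f_i$.
2. Player 1 broadcasts one sample $z_0$. Set $N=\{1,\dots,k\}$.
3. For $j=0,\dots,2L-1$:
   - (a) If $j\ge L$, each $i\in N$ runs TEST and leaves $N$ if it passes. Halt if more than $2\Lambda_j/\epsilon$ players remain.
   - (b) Run the patch learner as follows, and halt if it returns no patch.
     - Answer each draw by FIND with $E_i=\{f_i\ne h^*\}$ and $\lambda=1/\Lambda_j$. Use $z_0$ if nothing is found.
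     - Check each patch $g$ by FIND with $E_i=\{g\text{ is wrong}\}$ and $\lambda=4\ln(T/\rho)/\Lambda_j$. Accept if nothing is found.
   - (c) Let $g$ be the returned patch. Each $i\in N$ replaces $f_i(x)$ by $g(x)$ wherever $g(x)\neq\bot$.

**FIND.** Each $i\in N$ draws a Poisson$(\lambda)$ number of fresh samples and broadcasts one bit saying whether any of them lies in $E_i$. The lowest-numbered player with such a sample broadcasts its first one.

**TEST.** Player $i$ draws $\lceil32\ln(k/\rho)/\epsilon\rceil$ fresh samples. It passes if $f_i$ has empirical error at most $3\epsilon/4$, and it broadcasts the outcome.

---

A player can decide membership in $E_i$ because its samples are labeled. The patch learner's coins are broadcast, so all players can simulate it and no patch is ever transmitted. Within a round, the draws are i.i.d. from a fixed distribution $Q$, and the second use of FIND is a checker. TEST is the procedure of Blum et al. (2017).

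**Lemma 3.** *Let $a=\sum_{i\in N}D_i(E_i)$. FIND returns nothing with probability $e^{-\lambda a}$. For every $A\subseteq X$, it returns a point of $A$ with probability at least $\lambda e^{-\lambda a}\sum_{i\in N}D_i(E_i\cap A)$.*

*Proof.* Write $a_i=D_i(E_i)$. The numbers of samples in the sets $E_i$ are independent Poisson variables with means $\lambda a_i$, which gives the first claim. Player $i$ is the one who sends a sample with probability
$$\exp\Big(-\lambda\sum_{l\in N,\,l<i}a_l\Big)\big(1-e^{-\lambda a_i}\big)\ \ge\ \lambda a_ie^{-\lambda a},$$
where we used $1-e^{-u}\ge ue^{-u}$. Its point then has law $D_i(\cdot\mid E_i)$. Summing over $i$ gives the second claim. ∎

**Proposition 4.** *With probability $1-\delta$, the average error in Algorithm 1 is at most $\epsilon$ after $L$ rounds, and every player has error at most $\epsilon$ after $2L$ rounds.*

*Proof.* We show that after $j$ rounds
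$$\sum_{i\in N}\mathrm{err}_i(f_i)\le\Lambda_j. \tag{1}$$
Step 1 gives total error at most $k^2\epsilon\le\Lambda_0$, except with probability $\rho$. Assume (1), and consider round $j$.

Suppose step (a) is run. By multiplicative Chernoff bounds, except with probability $\rho$, every player who leaves has error at most $\epsilon$ and every player who stays has error above $\epsilon/2$. By (1), at most $2\Lambda_j/\epsilon$ players stay, so the algorithm does not halt.

In step (b), except with probability $\rho$, the learner returns an accepted patch $g$ with $Q(g=\bot)\le1/12$. The draws have $\lambda a\le1$ by (1). Lemma 3 with $A=\{g=\bot\}$ therefore gives
$$\sum_{i\in N}D_i(f_i\ne h^*,\ g=\bot)\le e\Lambda_j\,Q(g=\bot)<\Lambda_j/4 .$$

Also by Lemma 3, a patch with $\sum_{i\in N}D_i(g\text{ is wrong})>\Lambda_j/4$ is accepted with probability at most $\rho/T$. Except with probability $\rho$, no such patch is accepted in this round.

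After step (c), player $i$ errs only where $g$ is wrong, or where $g$ abstains and the old $f_i$ errs. The new total error is thus at most $\Lambda_j/2=\Lambda_{j+1}$, which proves (1) for $j+1$.

The failure probabilities sum to at most $(6L+1)\rho=\delta$. Nobody leaves in the first $L$ rounds, and $\Lambda_L=k\epsilon$, which gives the first claim. The second follows from $\Lambda_{2L}\le\epsilon$. ∎

**Proposition 5.** *Let $K=m+4T\ln(T/\rho)$. The sample complexity of Algorithm 1 is*
$$O\Big(\frac{d+K\log k+k\ln(k/\delta)}{\epsilon}\Big).$$
*By the end of the first $L$ rounds, each player has drawn $O\big((d+K+\ln(k/\delta))/(k\epsilon)\big)$ samples in expectation, apart from $z_0$.*

*Proof.* Step 1 costs each player $O((d+\ln(k/\delta))/(k\epsilon))$ samples. Step (b) of round $j$ costs each player in $N$ at most $K/\Lambda_j$ in expectation. Since $\sum_{j<L}1/\Lambda_j\le1/(k\epsilon)$, the second claim follows.

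For $j\ge L$, step (b) is reached only when $|N|\le2\Lambda_j/\epsilon$, so it costs at most $2K/\epsilon$ in total. The number of executions of TEST is at most $k+\sum_{j\ge L}2\Lambda_j/\epsilon\le5k$. Adding these costs gives the first claim. ∎

**Proposition 6.** *If the patch learner tosses at most $m$ coins, Algorithm 1 communicates $O((m+T)\log k)$ samples and $O(k(m+T)\log k)$ bits.*

*Proof.* Each of the $2L$ rounds makes at most $m+T$ calls to FIND. A call costs at most $k$ bits and one sample. The tests and coins add at most $k+m$ bits per round. ∎

### Patches for halfspaces

Call $H=\{h_w:w\in\mathbb R^p\}$ *$(p,s)$-linear* if, for each $x$, there are $s$ affine functions of $w$ whose signs in $\{-,0,+\}$ determine $h_w(x)$. Halfspaces in $\mathbb R^{d-1}$ have VC-dimension $d$ and are $(d,1)$-linear. The definition also covers polynomial threshold functions, balls, boxes, and any fixed Boolean function of $s$ halfspaces.

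A *constraint* on $\mathbb R^p$ is an inequality $a(w)>0$ or $a(w)\ge0$ with $a$ affine. Let $\top$ be the trivial constraint $1>0$. The next lemma is the basic property of vertical decomposition. We prove it because we need it without general position and with both kinds of inequality.

**Lemma 7.** *There is a map $\Pi_p$ from sequences of $2p$ constraints to subsets of $\mathbb R^p$ with the following property. If $w$ satisfies a finite set $A$ of constraints, then for some $\tau\in(A\cup\{\top\})^{2p}$, the set $\Pi_p(\tau)$ contains $w$ and all of its points satisfy $A$.*

*Proof.* For $p=0$, take the one-point space. For $p\ge1$, write $v=(v',v_p)$. Call a constraint *upper*, *lower*, or *vertical* according as its coefficient of $v_p$ is negative, positive, or zero. An upper constraint $c$ reads $v_p<u_c(v')$ or $v_p\le u_c(v')$ with $u_c$ affine.

Given constraints $c^+$ and $c^-$, map each constraint $c$ to a constraint $\bar c$ on $\mathbb R^{p-1}$ as follows.

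- If $c$ is vertical, then $\bar c=c$.
- If $c$ and $c^+$ are both upper, then $\bar c$ is $u_{c^+}(v')\le u_c(v')$. This inequality is made strict when $c$ is strict and $c^+$ is not.
- If $c$ and $c^-$ are both lower, then $\bar c$ is defined symmetrically.
- Otherwise $\bar c=\top$.

Define
$$\Pi_p(c^+,c^-,c_1,\dots,c_{2p-2})=\{v:\ v\text{ satisfies }c^+\text{ and }c^-,\ \ v'\in\Pi_{p-1}(\bar c_1,\dots,\bar c_{2p-2})\}.$$

Given $A$ and $w$, let $c^+$ be an upper constraint in $A$ minimizing $u_c(w')$, with ties broken in favor of strict constraints. Take $c^+=\top$ if $A$ has no upper constraint. Choose $c^-$ symmetrically.

For each $c\in A$, the point $w'$ then satisfies $\bar c$, and the constraints $c^+,c^-,\bar c$ together imply $c$. Apply the induction hypothesis to $w'$ and $\{\bar c:c\in A\}$, and take preimages of the resulting sequence in $A\cup\{\top\}$. ∎

**Lemma 8.** *A $(p,s)$-linear class has a deterministic $(m,T,\rho)$ patch learner with $m,T=O(p\log(2ps)+\log(1/\rho))$.*

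*Proof.* Draw labeled points $x_1,\dots,x_m$ from $Q$. Each point gives a list of $4s$ constraints, namely $\pm a>0$ and $\pm a\ge0$ for each of its affine functions $a$. A *name* is a sequence of $2p$ entries, each of which is $\top$ or a position in one of the $m$ lists. There are $R=(4sm+1)^{2p}$ names.

A name $\tau$ determines a region $\Pi_p(\tau)$ and a patch $g_\tau$. The patch outputs $y$ at $x$ if the region is nonempty and $h_w(x)=y$ throughout it, and abstains otherwise. Let $\mathcal L$ be the set of names whose patches output the correct label on all $m$ draws.

Write $h^*=h_{w^*}$, and apply Lemma 7 to $w^*$ and all the listed constraints that it satisfies. These constraints fix all the relevant signs, so the resulting name $\tau^*$ lies in $\mathcal L$. Its region contains $w^*$, so $g_{\tau^*}$ is wrong nowhere on $X$.

The patch of a fixed name depends on at most $2p$ draws. The usual compression argument (Littlestone and Warmuth 1986) conditions on those draws and takes a union bound over names. It gives
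$$\Pr\big[\exists\tau\in\mathcal L:\ Q(g_\tau\ne h^*)>1/24\big]\le R\,e^{-(m-2p)/24}.$$
Here an abstention counts as a disagreement. The right side is at most $\rho$ for some $m$ of the stated order.

Now run the halving algorithm. Let $g(x)=y$ if more than half the names in $\mathcal L$ output $y$ at $x$, and let $g(x)=\bot$ if neither label has a majority. Submit $g$ to the checker, and return it if it is accepted. Otherwise delete the names that are wrong on the counterexample, and repeat.

Each counterexample deletes more than half of $\mathcal L$, and $\tau^*$ is never deleted. Hence $T\le1+\log_2R=O(m)$. Wherever the returned patch abstains, at least half of the remaining names disagree with $h^*$. By Markov's inequality, $Q(g=\bot)\le2/24$. ∎

**Theorem 9.** *For a $(p,s)$-linear class, Personalized Learning using Patches has sample complexity $\tilde O((p+k)/\epsilon)$ and communicates $\tilde O(p)$ samples and $\tilde O(kp)$ bits. For halfspaces of VC-dimension $d\geq2$ and constant $\delta$, its sample complexity is*
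$$O\Big(\frac{\log k}{\epsilon}\big(d\log^2d+k\big)\Big),$$
*and it communicates $O\big(\log k\,(d\log d+\log\log k)\big)$ samples.*

*Proof.* Combine Lemma 8 with Propositions 4–6. The standard count of sign patterns of affine functions gives $d=O(p\log(2s))$. For halfspaces and constant $\delta$, we have $m,T=O(d\log d+\log\log k)$. Thus $K=O(d\log^2d)$ when $k\le2^d$, and $K=O(k)$ otherwise. ∎

In the regime of Theorem 1, the factor $\log(1/\epsilon)$ in the samples communicated has become $\log d$. In exchange, each transmitted sample comes with $O(k)$ bits.

The sample complexity for halfspaces is optimal up to logarithms of $d$ and $k$ once $d\ge3$. One player alone needs $\Omega(d/\epsilon)$ samples. Also, $\Omega(k/\epsilon)$ are needed when each player has its own point of mass $2\epsilon$ on a circle and one of these points, chosen at random, is the only positive point. A routine counting argument shows that the number of samples communicated is nearly optimal too.

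**Proposition 10.** *Consider a personalized algorithm for halfspaces in $\mathbb R^{2r}$ with $\delta\le1/4$ and sample complexity at most $kr/(128\epsilon)$. If it communicates at most $C$ samples and $C'$ bits, where $C$ and $C'$ do not depend on $\epsilon$, then $C\ge r/4$.*

## Accuracy-independent personalized learning for all VC classes

Lemma 8 builds, from a few draws, a short list containing a patch that is never wrong. For a general class we have no geometry from which to build such a list. We instead measure progress by the number of ways in which the remaining hypotheses can label random points from $Q$.

### Patches for VC classes

Let $n$ be the power of two with $512d\le n<1024d$. A *block* $B$ is obtained by drawing $n$ points from $Q$ and keeping the first $b$, where $b$ is uniform in $\{0,\dots,n-1\}$. The labels are ignored.

For nonempty $V\subseteq H$, let $V[B]$ be the set of label patterns that $V$ induces on $B$. The empty block has one pattern. Define
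$$\Phi(V)=\mathbb E_B\ln|V[B]|.$$
The potential $\Phi$ is monotone in $V$. By Sauer's lemma, $0\le\Phi(V)\le d\ln(en/d)<8d$.

A labeled point $(x,y)$ *kills* a pattern $\sigma\in V[B]$ if no $h\in V$ with pattern $\sigma$ has $h(x)=y$. Let $\kappa_B(x,y)$ be the fraction of $V[B]$ that it kills. Our patch predicts a label when the opposite label would kill many patterns.

---

**Algorithm 2: Patch Learner for VC Classes**

The parameters are integers $t$ and $q$. Set $V=H$, and repeat the following *stage* $256d$ times.

1. Keeping $V$ fixed, perform $t$ independent *trials*. In each trial:
   - (a) Draw fresh blocks $B_1,\dots,B_q$, and set $\hat\kappa=\frac1q\sum_j\kappa_{B_j}$.
   - (b) Let $g(x)=1$ if $\hat\kappa(x,0)\ge1/4$. Otherwise let $g(x)=0$ if $\hat\kappa(x,1)\ge1/4$. Otherwise let $g(x)=\bot$.
   - (c) Submit $g$ to the checker. If it is accepted, stop and return $g$.
2. Delete from $V$ every hypothesis that mislabels one of the $t$ counterexamples.

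---

The target always remains in $V$. We first show that the proposed patches rarely abstain.

**Lemma 11.** *For any fixed nonempty $V$, the patch formed in a trial satisfies $Q(g=\bot)\le1/12$, except with probability $e^{-q/1152}$.*

*Proof.* Let $u_B(x)=1-\kappa_B(x,0)-\kappa_B(x,1)$. This is the fraction of patterns on $B$ that extend to $x$ with both labels. Appending $x$ to $B$ therefore multiplies the number of patterns by $1+u_B(x)$.

We have $u\le\log_2(1+u)$ on $[0,1]$. Averaging over the block length gives a telescoping sum, so
$$\mathbb E_{B,\,x\sim Q}\,u_B(x)\le\frac1n\,\mathbb E\log_2\big|V[(x_1,\dots,x_n)]\big|\le\frac dn\log_2\frac{en}d\le\frac{\log_2(512e)}{512}<\frac1{48}.$$

If $g(x)=\bot$, then $\frac1q\sum_ju_{B_j}(x)>1/2$. Hence
$$Q(g=\bot)\le\frac2q\sum_{j=1}^q\mathbb E_{x\sim Q}\,u_{B_j}(x).$$
The terms of this sum are i.i.d., lie in $[0,1]$, and have mean below $1/48$. By Hoeffding's inequality, their average exceeds $1/24$ with probability at most $e^{-2q/48^2}=e^{-q/1152}$. ∎

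It remains to show that some patch is accepted. A counterexample kills many patterns on the blocks of its own trial. However, it is chosen after those blocks, from a pool that grows as $\epsilon\to0$, and it may kill almost nothing on a fresh block. A single counterexample therefore need not lower $\Phi$ appreciably, and a union bound over the pool would bring back the factor $\log(1/\epsilon)$. The next lemma shows that progress comes from the *distribution* of the counterexamples.

**Lemma 12.** *Suppose $c_0\sqrt{d^*/q}\le1/32$. Fix $V\ni h^*$, and suppose that a trial returns a counterexample with probability $\pi\ge1/2$. Let $\nu$ be the law of the counterexample, conditioned on one being returned, and let*
$$W=\Big\{h\in V:\ \Pr_{(x,y)\sim\nu}[h(x)\ne y]\le1/8\Big\}.$$
*Then $\Phi(W)\le\Phi(V)-1/32$.*

*Proof.* The law $\nu$ averages over both the blocks and the checker's randomness. So $W$ is a fixed set, and it contains $h^*$. For a block $B$, put $\alpha_B=1-|W[B]|/|V[B]|$.

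For each $\sigma\in V[B]$, fix a witness $h_{B,\sigma}\in W$. Choose it to have pattern $\sigma$ if $\sigma\in W[B]$, and let it be $h^*$ otherwise. For $z=(x,y)$, let $\psi_B(z)$ be the fraction of $\sigma\in V[B]$ with $h_{B,\sigma}(x)\ne y$. If $z$ kills a pattern in $W[B]$, then the witness of that pattern mislabels $z$. Therefore
$$\kappa_B(z)\le\alpha_B+\psi_B(z)\quad\text{for all }z. \tag{2}$$

Let $\psi(z)=\mathbb E_B\,\psi_B(z)$. Every witness lies in $W$, so exchanging expectations gives
$$\mathbb E_{z\sim\nu}\,\psi(z)\le1/8. \tag{3}$$

For the blocks of a trial, let
$$\Delta=\sup_z\Big|\frac1q\sum_j\psi_{B_j}(z)-\psi(z)\Big|.$$
Choose $\sigma_j$ uniformly from $V[B_j]$, independently for each $j$. The hypotheses $h_{B_j,\sigma_j}$ are i.i.d. The indicator that the $j$th one mislabels $z$ has mean $\psi(z)$, and its conditional mean given the blocks is $\psi_{B_j}(z)$. Jensen's inequality and Theorem 2(c) give
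$$\mathbb E\,\Delta\le c_0\sqrt{d^*/q}\le1/32. \tag{4}$$

Now suppose the trial returns $z=(x,y)$. Then $g(x)=1-y$, so $\hat\kappa(z)\ge1/4$. By (2),
$$\frac14\le\frac1q\sum_j\alpha_{B_j}+\psi(z)+\Delta .$$
Multiply by the indicator that a counterexample is returned, and take expectations. Since $\alpha_B$ and $\Delta$ are nonnegative, (3) and (4) yield
$$\frac\pi4\le\mathbb E\,\alpha_B+\frac\pi8+\frac1{32}.$$
Thus $\mathbb E\,\alpha_B\ge1/32$. Finally,
$$\Phi(V)-\Phi(W)=\mathbb E[-\ln(1-\alpha_B)]\ge\mathbb E\,\alpha_B\ge1/32 .\qquad∎$$

**Proposition 13.** *For suitable $t$ and $q$, Algorithm 2 is an $(m,T,\rho)$ patch learner with*
$$T=O\big(d(d+\ln(1/\rho))\big),\qquad m=O\big(d\,T\,(d^*+\ln(d/\rho))\big).$$

*Proof.* Let $\rho'=\rho/(512d)$. Choose $t=O(d+\ln(1/\rho))$ large enough that $2^{-t}\le\rho'$ and that Theorem 2(b) holds for $t$ samples with failure probability $\rho'$. Put $T=256dt$. Choose $q=O(d^*+\ln(d/\rho))$ to meet the condition of Lemma 12 and to make $e^{-q/1152}\le\rho/(2T)$. The algorithm makes at most $T$ calls and takes at most $m=Tqn$ draws.

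Call a stage *bad* if all its trials return counterexamples and $\Phi$ falls by less than $1/32$. Condition on the history before a stage. Its trials are then i.i.d., because $V$ is fixed and the checker has no memory.

If $\pi<1/2$, the stage is bad with probability at most $2^{-t}\le\rho'$. Suppose instead that $\pi\ge1/2$. Given that all the trials return counterexamples, those counterexamples are i.i.d. from $\nu$. By Theorem 2(b), the updated $V$ lies inside $W$ except with probability $\rho'$. In that case Lemma 12 and the monotonicity of $\Phi$ show that the stage is not bad.

So with probability at least $1-\rho/2$, no stage is bad. Completing all $256d$ stages would then lower $\Phi$ by at least $8d$, which is impossible. Hence some patch is accepted.

Each trial uses blocks independent of the current $V$. By Lemma 11 and a union bound, with probability at least $1-\rho/2$ every submitted patch has $Q(g=\bot)\le1/12$. ∎

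### Sample and communication complexity

**Theorem 14.** *For every class of finite VC-dimension, Personalized Learning using Patches has sample complexity*
$$\tilde O\Big(\frac{d^3d^*+k}{\epsilon}\Big)$$
*and communicates $\tilde O(d^3d^*)$ samples and $\tilde O(kd^3d^*)$ bits. If stopped after $L$ rounds, it meets the average guarantee with sample complexity $\tilde O(d^3d^*/\epsilon)$.*

*Proof.* Proposition 13 gives $m,T,K=\tilde O(d^3d^*)$. Algorithm 2 tosses $\log_2n$ coins for every $n$ draws. Apply Propositions 4–6. ∎

For any fixed VC class, the players thus reach average error $\epsilon$ with a nearly $k$-fold saving in samples, while exchanging a number of samples polylogarithmic in $k$ and independent of $\epsilon$. For the guarantee on every player, the sample complexity is $\tilde O(k/\epsilon)$ once $k\ge d^3d^*$. We do not know whether $d^3d^*$ can be replaced by $d$ for all classes, as it can for halfspaces.

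## References

- Assouad, P. 1983. Densité et dimension. *Annales de l'Institut Fourier*.
- Balcan, M.-F.; Blum, A.; Fine, S.; and Mansour, Y. 2012. Distributed learning, communication complexity and privacy. *COLT*.
- Blanchard, M.; Edelman, E.; Goel, S.; Narayanan, S.; and Yu, J. 2026. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
- Blum, A.; Haghtalab, N.; Procaccia, A.; and Qiao, M. 2017. Collaborative PAC learning. *NeurIPS*.
- Blum, A.; Heinecke, S.; and Reyzin, L. 2021. Communication-aware collaborative learning. *AAAI*. arXiv:2012.10569.
- Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. 1989. Learnability and the Vapnik-Chervonenkis dimension. *JACM*.
- Braverman, M.; Kol, G.; Moran, S.; and Saxena, R. 2021. Near optimal distributed learning of halfspaces for two parties. *COLT*.
- Cai, Y.; Gupta, V.; Jiang, Y.; Liaw, C.; Mehta, A.; Moran, S.; Velegkas, G.; Wang, D.; and Warmuth, M. 2026. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
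- Chen, J.; Zhang, Q.; and Zhou, Y. 2018. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*.
- Devroye, L., and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.
- Ezra, E.; Har-Peled, S.; Kaplan, H.; and Sharir, M. 2017. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913.
- Goel, S.; Hanneke, S.; Moran, S.; and Shetty, A. 2023. Adversarial resilience in sequential prediction via abstention. *NeurIPS*.
- Hanneke, S. 2016. The optimal sample complexity of PAC learning. *JMLR*.
- Kane, D.; Livni, R.; Moran, S.; and Yehudayoff, A. 2019. On communication complexity of classification problems. *COLT*.
- Littlestone, N., and Warmuth, M. 1986. Relating data compression and learnability. Manuscript.
- Montasser, O. 2026. Agnostic online learning with reliable abstention. arXiv:2611.37947.
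- Moran, S., and Yehudayoff, A. 2016. Sample compression schemes for VC classes. *JACM*.
- Nguyen, H., and Zakynthinou, L. 2018. Improved algorithms for collaborative PAC learning. *NeurIPS*.
- Rivest, R., and Sloan, R. 1988. Learning complicated concepts reliably and usefully. *AAAI*.
- Sen, P., and Venkatesh, S. 2008. Lower bounds for predecessor searching in the cell probe model. *JCSS*.
- Yu, J., and Blanchard, M. 2026. Distribution-free sequential prediction with abstentions. arXiv:2602.17918.

## Appendix A: Accuracy-Independent Personalized Learning

### Proof of Proposition 10

Let $\epsilon=1/(4M)$ for an integer $M$. Take $rM$ points on the moment curve $u\mapsto(u,\dots,u^{2r})$, arranged in $r$ rows of $M$, and let every $D_i$ be uniform on them. A uniformly random $\theta\in[M]^r$ selects one positive point in each row. If the selected points have parameters $u_1,\dots,u_r$, this labeling is realized by the halfspace $-\prod_l(u-u_l)^2\ge0$.

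Some player draws at most $rM/32$ samples in expectation. With probability at least $1/2$, it both succeeds and draws at most $rM/8$ samples. A successful classifier mislabels at most $r/4$ points. So the transcript, the first $\lfloor rM/8\rfloor$ samples of this player's stream, and its coins give a guess for $\theta$ that is right in at least $3r/4$ rows with probability at least $1/2$.

A fixed guess does this well with probability at most $2^rM^{-3r/4}$. By Fano's inequality, these data have mutual information with $\theta$ at least
$$\tfrac12\big(\tfrac34r\log_2M-r\big)-1 .$$

The coins and the unlabeled points are independent of $\theta$, and each label has entropy at most $\log_2(eM)/M$. The samples therefore contribute at most $(r/8)\log_2(eM)$. The transcript has entropy at most $C\log_2(2rM)+O(C+C')$. Dividing by $\log_2M$ and letting $M\to\infty$ gives $C\ge3r/8-r/8=r/4$. ∎

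The same calculation shows that $\Omega(r\log(1/\epsilon))$ bits are needed if all messages are charged by their bit length. Counting a sample as one unit, as Theorem 1 does, is therefore essential.

## Appendix B: Centralized Learning

Theorem 14 has no centralized counterpart. The construction below is an abstract form of the one by Kane et al. (2019). We include the argument so that the statement covers randomized algorithms in our model.

**Proposition 15.** *There is a class of VC-dimension at most $3$ with the following property for every $k\ge2$. Suppose that, with probability $3/4$, an algorithm's transcript determines one classifier with error at most $\epsilon$ on every $D_i$. Then the algorithm communicates $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ samples and bits in total, however many samples it draws.*

We use the round elimination lemma of Sen and Venkatesh (2008). Let $F$ be a two-party problem. In $F^{(M)}$, one party holds $M$ inputs to $F$, the other holds one input and an index in $[M]$, and they must solve $F$ on the indexed pair. Suppose $F^{(M)}$ has a public-coin protocol with alternating $b$-bit messages in which the holder of the $M$ inputs speaks first. Then $F$ has such a protocol with one fewer message, the other party speaking first, and error larger by at most $\sqrt{b/M}$.

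*Proof.* Let $X$ be the set of finitely supported integer sequences, and identify finite strings with their zero paddings. For $\theta\in X$, label each $x\ne\theta$ by the parity of the length of its longest common prefix with $\theta$. Label $\theta$ itself either way. Let $H$ consist of all these labelings.

Among four points, those sharing the longest prefix with $\theta$ form one of at most seven sets in a laminar family. They receive a common label, and the set determines the labels of the other points. So there are at most $14$ patterns, and the VC-dimension is at most $3$.

Let $J$ be the largest integer with $\epsilon<M^{-J}$, where $M=1024J^4$. Then $J=\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$. Let $F_0$ be the AND of two bits, and let $F_j=F_{j-1}^{(M)}$. The roles alternate, with Alice holding the $M$ inputs in $F_J$.

An input to $F_j$ defines a subset of $[M]^j$ recursively.

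- The bit $1$ gives the set containing the empty string, and the bit $0$ gives the empty set.
- Inputs with sets $U_1,\dots,U_M$ give $\bigcup_i\{i\}\times U_i$.
- An index $i$ and an input with set $U$ give $\{i\}\times U$.

Then $F_J=1$ exactly when the two parties' sets intersect. Their only possible common point is the string $\theta$ obtained by following the indices. Alice's other points share a prefix of even length with $\theta$, and Bob's share one of odd length. So if the sets are disjoint, some member of $H$ labels Alice's set $0$ and Bob's set $1$.

Suppose the algorithm sends at most $C$ samples and bits in total. The parties first announce whether their sets are empty, and answer $0$ if either is. Otherwise Alice simulates player 1 with the uniform distribution on her set, labeled $0$. Bob simulates everyone else with the uniform distribution on his set, labeled $1$. They answer $0$ if the run ends within $C$ messages and each finds the resulting classifier correct on their own set. They answer $1$ otherwise.

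This protocol is always right when the sets intersect. When they are disjoint, it is right with probability at least $3/4$, because $\epsilon<M^{-J}$. It uses at most $2C+6$ alternating messages of $b=\lceil J\log_2M\rceil+2$ bits each, with Alice first.

If $2C+6\le J$, pad the protocol to $J$ messages and eliminate them all. This gives a protocol for AND with no communication and error at most $1/4+J\sqrt{b/M}<1/2$, which is impossible. Hence $C=\Omega(J)$. ∎
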